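# The Price of Continuity in Superstring-Based Sequence Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary can identify a user by searching anonymized traces for $l$ known values that appear in order, at most $h$ samples apart. Guan et al. counter this attack by overwriting samples with a superstring, and they leave open the case in which adjacent samples must have similar values. We solve that case, up to a factor $C^l$, for data on a $d$-dimensional grid that move by at most $\Delta$ per sample. Here $l\ge3$, the grid has side at least $8h\Delta$, and $C$ depends only on $d$. Continuity lengthens the shortest superstring of the feasible patterns by a factor $h^{\lfloor l/3\rfloor}$, with a further factor $\log h$ exactly when $l\equiv2\pmod3$. For traces above an explicit length, we give a causal mechanism and a matching bound on the worst-case privacy of every mechanism that processes users separately. For scalar data, with $h$ large and an alphabet much larger than $h\Delta$, the shortest continuous superstring grows by a factor $(1+o(1))(4h)^{1/3}\Delta$ per pattern symbol, whereas counting suggests about $2\Delta$.

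## I. Introduction

Location services and sensors produce long traces of user data, and a few values in a characteristic order may identify the owner of a trace. Guan, Takbiri, Goeckel, Houmansadr and Pishro-Nik [1] proposed a defense that needs no statistical model. Each user overwrites a small fraction of their samples with symbols from a *superstring*, a sequence that contains every pattern. Whichever pattern the adversary holds, many users are then likely to have it.

The resulting traces jump arbitrarily within the alphabet. This is acceptable for sparsely sampled data, but a position or a temperature cannot jump. For this reason, [1] names obfuscation under a continuity constraint as a problem for future work.

We ask how much privacy is possible under that constraint. At most $h^{l-1}$ patterns can begin at one index of a trace, and without continuity a superstring can attain this counting bound up to a constant factor per symbol. We show that a continuous trace cannot. If a pattern travels out and back at top speed, the trace must turn at one exact point, and such turns are about $h$ samples apart. A factor $h$ is therefore lost for every three symbols. A second obstruction, spread over all scales, costs a logarithm. A recursive construction shows that there are no further losses, apart from a constant factor per symbol.

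Our contributions, for $l\ge3$ and grids of side at least $8h\Delta$, are as follows:

- We construct a continuous superstring and, for sufficiently long traces, a causal obfuscation mechanism based on it (Section IV).
- We prove that both are optimal in the worst case, up to a factor $C^l$. The converse covers data-dependent and noncausal mechanisms. The bounds also show how the loss shrinks when patterns close to top speed are excluded (Section V).
- For scalar data, we find the leading constant in the growth rate of the shortest continuous superstring, when $h$ is large and the alphabet is much larger than $h\Delta$ (Section VI).
- We extend the first two results to Euclidean, Manhattan and similar speed limits, with constants that depend on the set of moves and a mechanism that looks ahead (Section VII).

Section VIII concludes the paper.

## II. Related Work

Privacy against statistical matching has been studied under stochastic models of the data [2]. The model-free framework and the privacy metric used here are those of [1]. From [1] we also take the idea of playing a superstring from a random starting point. The superstring there is a De Bruijn sequence [3].

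The closest later work is by Enayati, Goeckel, Houmansadr and Pishro-Nik [4]. They express continuity through a graph, work with consecutive patterns, and analyze an "obfuscation-return" algorithm. The idea of leaving the true trace and later returning to it is theirs. To our knowledge, no earlier work gives a converse for continuous mechanisms or determines the optimal dependence on $h$.

Covering with bounded gaps, but without continuity, is studied under the name of $k$-radius sequences [5]. For fixed radius and large alphabets, the counting bound is asymptotically attained, both for pairs [6], [7] and for subsets of fixed size [6]. Day et al. [8] study the complexity of deciding whether a word contains all patterns under gap constraints. Grimmett, Liggett and Richthammer [9] study bounded-gap embeddings in random sequences. Our proofs use no result from these papers.

## III. System Model, Definitions, and Metrics

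The alphabet is $\mathcal R=\{0,\dots,s-1\}^d$, of size $r=s^d$. Let $\|\cdot\|$ be the maximum norm, and let $\Delta$ and $h$ be positive integers. A *walk* is a sequence in $\mathbb Z^d$ whose adjacent entries are within distance $\Delta$. The *travel time*
$$D(x,y)=\max\{1,\lceil\|y-x\|/\Delta\rceil\}$$
is the least positive number of moves in which a walk can go from $x$ to $y$. Let $D_0$ be the largest travel time within $\mathcal R$.

**Definition 1.** A *pattern* is a sequence $Q=(q_1,\dots,q_l)$. An *occurrence* of $Q$ in a sequence $Z$ is a list of indices with $Z(t_i)=q_i$ and $1\le t_{i+1}-t_i\le h$. If one exists, $Z$ *contains* $Q$. The pairs $(q_i,q_{i+1})$ are the *steps* of $Q$, and a step $(x,y)$ has *slack* $h-D(x,y)$. For an integer $g\ge0$, let $\mathcal P_g$ be the set of patterns in $\mathcal R^l$ whose steps all have slack at least $g$.

The main case is $g=0$, since $\mathcal P_0$ is exactly the set of patterns that a walk in $\mathcal R$ can contain. A positive margin $g$ excludes patterns close to top speed.

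**Obfuscation Mechanism:** A user's data $X$ form a walk of length $m$ in $\mathcal R$. A *mechanism with noise level* $p\in(0,1]$ maps $X$ to a random walk $Z$ of length $m$ in $\mathcal R$. For every $X$, the expected number of changed entries must be at most $pm$. The mechanism is applied to each user separately and may read all of $X$.

**Adversary Model:** As in [1], the obfuscated traces are randomly permuted, and the adversary searches them for a pattern of the target user. The target has $\epsilon$-privacy if each other trace contains that pattern with probability at least $\epsilon$. A model-free guarantee must hold for all data and all patterns.

**Definition 2.** The *guarantee* of a mechanism is $\min_X\min_{Q\in\mathcal P_g}\mathbb P(Z\text{ contains }Q)$. Its supremum over all mechanisms with noise level $p$ is denoted by $\epsilon^*$.

**Definition 3.** A *continuous superstring* is a walk in $\mathcal R$ that contains every pattern in $\mathcal P_g$. Its least possible length is $f$. The corresponding minimum over all sequences in $\mathcal R$ is $f^\circ$.

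The mechanism must be allowed to choose which samples to change. Suppose instead that they are selected independently with probability $p$, as in [1], and that $X\equiv0$ and $m\ge D_0$. Reaching the far corner of $\mathcal R$ then requires $D_0$ consecutive selected samples, so the guarantee is at most $mp^{D_0}$.

Throughout the paper we assume
$$l\ge3,\qquad 0\le g\le h/2,\qquad s\ge8h\Delta. \tag{1}$$
Logarithms are to base 2. Define
$$\Phi_k(\lambda)=\begin{cases}\lambda^{\lfloor k/3\rfloor}\log(2\lambda),&k\in\{5,8,11,\dots\},\\ \lambda^{\lfloor k/3\rfloor},&\text{otherwise,}\end{cases}$$
and
$$A=\Delta^dh^{d-1},\qquad H=\frac h{g+1}\ge1,\qquad F=rA^{l-1}\Phi_l(H). \tag{2}$$
We will show that $rA^{l-1}$ is the cost of covering $\mathcal P_g$ and that $\Phi_l(H)$ is the price of continuity. Before Section VII, the positive constants $c$ and $C$ depend only on $d$. They may change from line to line.

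## IV. Privacy Guarantee under a Continuity Constraint

### A. Constructions

We replace each symbol of a pattern by a straight piece of walk through it. Longer pieces allow more patterns to share a walk, but they use more slack.

The *width* of a step with slack $\delta\ge0$ is the largest $v\in\{1,2,4,\dots\}$ with $4(v-1)\le\delta$. In particular, $\delta<8v$. Let $w_0$ and $W$ be the widths that correspond to slacks $g$ and $h-1$. All steps of patterns in $\mathcal P_g$ have widths in $[w_0,W]$, and
$$h/8<W\le h,\qquad W/w_0\le8H. \tag{3}$$

The *direction* of a step $(x,y)$ is the sign vector $\sigma\in\{-1,1\}^d$ of $y-x$, with zero counted as positive. A *lane* of length $w$ and direction $\sigma$ is a walk
$$x,\ x+\Delta\sigma,\ \dots,\ x+(w-1)\Delta\sigma .$$
For each $w$ and $\sigma$, fix a partition of $\mathbb Z^d$ into such lanes. Only these lanes will be used.

Suppose a walk $T$ ends at $z$ and a walk $T'$ begins at $z'$. Their *join* $T*T'$ is the walk obtained by inserting $D(z,z')-1$ entries between them, according to a fixed rule.

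**Templates:** Let $w\in[w_0,W]$ be a power of two. Let $Q$ be a pattern of any length $k\ge1$ in $\mathbb Z^d$ whose steps have widths in $[w_0,w]$. Its *template* $T_w(Q)$ is defined recursively.

1. If $k=1$, take the lane of length $w$ and direction $(1,\dots,1)$ through $q_1$.
2. If $k=2$, join the lanes of length $w$ through $q_1$ and $q_2$ that have the direction of the step.
3. If $k\ge3$, let $v$ be the largest width of a step. Cut $Q$ into $Q'$ and $Q''$ at the first step of width $v$, and take $T_v(Q')*T_v(Q'')$.

Rule 3 has one exception. If $k=4$ and one part is a single symbol, that symbol receives the lane of length $w$ in the direction of the cut step. This exception avoids a spurious logarithm. Note that for $k=3$ the template does not depend on $w$.

**The Superstring:** Take the distinct templates $T_W(Q)$ for $Q\in\mathcal P_g$, and project them onto $\mathcal R$ coordinate by coordinate. Projection maps walks to walks and preserves occurrences of patterns in $\mathcal R^l$. Next take a closed walk of length at most $2r$ that visits all of $\mathcal R$ by unit moves. When it first visits the initial entry of a projected template, insert an excursion along that template and back. Call the resulting closed walk $S$.

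**Continuous Superstring-Based Obfuscation:** Put $L_0=D_0+lh$ and assume $m\ge4L_0$. Let $L=\max\{L_0,\lfloor pm/8\rfloor\}$, and mark $\lfloor m/(4L)\rfloor$ disjoint slots of $4L$ consecutive indices. With probability $\min\{1,p\lfloor m/(4L)\rfloor\}$, choose one slot uniformly. Outside the chosen slot, report the true data. Inside it, proceed as follows.

1. Choose a uniformly random position of $S$, and use $L$ indices to travel to the entry at that position.
2. Report $2L$ consecutive entries of $S$ from that position, repeating $S$ cyclically.
3. For the last $L$ indices, move each coordinate as close to the current true value as the speed limit allows.

### B. Analysis

A walk *$w$-serves* a pattern if it has an occurrence of the pattern with fewer than $w$ entries before it and fewer than $w$ entries after it.

**Lemma 1.** Let $(x,y)$ be a step of width $v$ and direction $\sigma$. Let the walk $T$ have an entry $x$ followed by $a$ entries, and let the walk $T'$ have an entry $y$ preceded by $b$ entries. Suppose that $a<v$, or that $T$ is a lane of direction $\sigma$ and length at most $W$. Suppose the same of $b$ and $T'$. Then these two entries are at most $h$ indices apart in $T*T'$.

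*Proof.* Write $a+b=\alpha+\beta$, where $\beta$ is the sum of those of $a,b$ that are less than $v$. The other $\alpha$ moves lie in lanes of direction $\sigma$. Coordinate $j$ of $y-x-\alpha\Delta\sigma$ has absolute value at most $\max\{|y_j-x_j|-\alpha\Delta,\ \alpha\Delta\}$. Hence
$$D(0,\,y-x-\alpha\Delta\sigma)\le\max\{D(x,y)-\alpha,\ \alpha,\ 1\}. \tag{4}$$
The travel time from the end of $T$ to the start of $T'$ exceeds this by at most $\beta$. Adding $a+b$, the two indices differ by at most
$$\max\{D(x,y)+2\beta,\ 2(\alpha+\beta)+1\}.$$
The first term is at most $D(x,y)+4(v-1)\le h$. The second is at most $4(W-1)+1\le h$. ∎

By Lemma 1 and induction on $k$, the template $T_w(Q)$ $w$-serves $Q$. In particular, its length is at most $(k+1)h$.

We next count templates. For a finite set $V\subset\mathbb Z^d$, let $V^w$ be the set of lattice points within distance $w\Delta$ of $V$. Define the Catalan numbers by $c_1=1$ and $c_k=\sum_{a+b=k}c_ac_b$, so that $c_k\le4^k$.

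**Lemma 2.** There is a constant $K=K(d)$ with the following property. The number of distinct templates $T_w(Q)$, over patterns $Q$ of length $k$ with $q_1\in V$ and widths in $[w_0,w]$, is at most
$$K^{k-1}c_k\,\frac{|V^w|}{w}\,A^{k-1}\,\Phi_k(w/w_0).$$

*Proof.* Suppose a step $(x,y)$ has width at most $v$, and $\|z-x\|\le(v-1)\Delta$. Since the slack is less than $8v$, the point $y$ lies in the shell
$$E_v(z)=\{y:(h-9v)\Delta\le\|y-z\|\le(h+v)\Delta\}.$$
For $v\le h$,
$$|E_v(z)^v|\le2d(12v\Delta+1)(6h\Delta+1)^{d-1}\le C_1vA, \tag{5}$$
where $C_1$ depends only on $d$. Set $K=12\cdot2^dC_1$. We use induction on $k$, for all $V$ and $w$ together.

The lanes of length $w$ and a given direction that meet $V$ are disjoint subsets of $V^w$. There are thus at most $|V^w|/w$ of them, which settles $k=1$. For $k=2$, choose the direction and the first lane. By (5), at most $C_1A$ choices remain for the second lane.

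Now let $k\ge3$, and fix the lengths $a$ and $b$ of the two parts. Put $\lambda=w/w_0$. It suffices to show that these lengths give at most
$$K^{k-1}c_ac_b\,\frac{|V^w|}{w}\,A^{k-1}\Phi_k(\lambda) \tag{6}$$
templates.

Suppose first that $\{a,b\}=\{1,3\}$. The template of the triple does not depend on $v$, so we may apply the induction hypothesis to it at scale $w$. The single symbol has a lane of length $w$ in one of $2^d$ directions. Whichever part comes first, if its walk ends at $z$ then the other part starts in $E_w(z)$. The count is therefore at most $2^dC_1K^2c_3(|V^w|/w)A^3\Phi_3(\lambda)$. This gives (6), because $\Phi_3=\Phi_4$.

Otherwise, fix $v$ and put $\mu=v/w_0$. Apply the induction hypothesis at scale $v$, first to $Q'$ with the set $V$, and then to $Q''$ with the set $E_v(z)$, where $z$ is the last entry of $T_v(Q')$. Since $V^v\subseteq V^w$, we obtain at most
$$C_1K^{k-2}c_ac_b\,\frac{|V^w|}{w}\,A^{k-1}\cdot\frac\lambda\mu\,\Phi_a(\mu)\Phi_b(\mu) \tag{7}$$
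templates. Thus (6) follows once we prove
$$\sum_{\mu=1,2,4,\dots,\lambda}\frac\lambda\mu\,\Phi_a(\mu)\Phi_b(\mu)\le12\,\Phi_k(\lambda).$$
Let $e=\lfloor k/3\rfloor\ge1$ and $e'=\lfloor a/3\rfloor+\lfloor b/3\rfloor$. There are three cases.

- If $e'=e-1$, each term is at most $\lambda^e\mu^{-1}\log^2(2\mu)$, and $\sum_{j\ge0}(j+1)^22^{-j}=12$.
- If $e'=e\ge2$, at most one of $\Phi_a,\Phi_b$ has a logarithmic factor, and if one does then so does $\Phi_k$. Since $\sum_\mu\mu^{e-1}\le2\lambda^{e-1}$, the sum is at most $2\Phi_k(\lambda)$.
- If $e'=e=1$, then $k=5$, because $\{a,b\}\ne\{1,3\}$. Every term equals $\lambda$, and the sum is $\lambda\log(2\lambda)=\Phi_5(\lambda)$. ∎

**Theorem 1.** Under (1), the closed walk $S$ is a continuous superstring of length at most $C^lF$.

*Proof.* Every pattern in $\mathcal P_g$ occurs in its template, and hence in $S$. Apply Lemma 2 with $V=\mathcal R$ and $w=W$. By (3) and $|\mathcal R^W|\le2^dr$, there are at most $C^lF/h$ templates. Each excursion has length at most $2(l+1)h$, and $r\le F$. ∎

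**Theorem 2.** Assume (1) and $m\ge4(D_0+lh)$. The mechanism of Section IV-A is causal, outputs a walk, and changes each sample with probability at most $p$. Its guarantee is at least
$$\min\{1,\ C^{-l}pm/F\}.$$

*Proof.* The mechanism never reads future samples, and each slot is chosen with probability at most $p$.

To see that the output is a walk, consider one coordinate in the last phase. Once it agrees with the true value, it continues to agree. Until then it moves by $\Delta$ at every index. It always moves in the same direction, because the true value cannot cross it without coming within reach. Since both remain in $\mathcal R$, they agree within $D_0\le L$ moves.

Choose $N=C^lF$ to be at least the length of $S$ and at least $L_0$. This is possible because $F\ge s\ge\max\{D_0,h\}$. An occurrence spans at most $L$ entries, so the reported segment of $S$ contains a given pattern with probability at least $\min\{1,L/N\}$. Since $L\le m/4$, the guarantee is at least
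$$\min\{1,pm/(8L)\}\cdot\min\{1,L/N\}.$$
If $L=\lfloor pm/8\rfloor$, this is at least $\min\{1,pm/(16N)\}$. Otherwise $L=L_0>pm/8$, and it equals $pm/(8N)$. ∎

## V. A Matching Converse

We now show that no other construction does better by more than a factor $C^l$.

**Theorem 3.** Assume (1). There is a probability distribution $\nu$ on $\mathcal P_g$ such that every walk $Z$ in $\mathcal R$ with $n$ nonzero entries satisfies
$$\nu\{Q:Z\text{ contains }Q\}\le C^ln/F. \tag{8}$$
Consequently $f\ge C^{-l}F$, and for all $m$ and $p$,
$$\epsilon^*\le\min\{1,\ C^lpm/F\}.$$

*Proof.* The bound on $f$ follows by applying (8) to a superstring. For the bound on $\epsilon^*$, take $X\equiv0$. Then $\mathbb E[n]\le pm$, and the guarantee is at most the expectation of the left side of (8).

We start with the counting bound. At least $(r-1)(h\Delta/2)^{d(l-1)}$ patterns in $\mathcal P_g$ have $q_1\ne0$. Any sequence with $n$ nonzero entries contains at most $nh^{l-1}$ of them. If $H<8$, then $\Phi_l(H)\le C^l$, so the uniform distribution on these patterns satisfies (8). We may therefore assume that $\gamma:=g+1\le h/8$.

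*The hard patterns.* Let $\varphi(x)$ be the first coordinate of $x$ divided by $\Delta$. For an integer $w\in[\gamma,h/4]$, call a step $(x,y)$ a *$w$-rise* if
$$h-2w<\varphi(y)-\varphi(x)\le h-w \tag{9}$$
and every other coordinate changes by at most $h\Delta/8$. Its reversal is a *$w$-fall*. These steps have slack at least $w$, and at least $cwA$ of each kind start at each point. A *peak* is a three-symbol pattern formed by a $\gamma$-rise followed by a $\gamma$-fall.

Let $k=\lfloor l/3\rfloor$. Choose $k$ *anchors* in the core $\{2h\Delta,\dots,s-1-2h\Delta\}^d$, with consecutive anchors within distance $h\Delta/4$. A *body* is a concatenation of $k$ peaks that start at these anchors. Each peak ends within $h\Delta/4$ of its anchor, so the step to the next anchor has slack at least $\lfloor h/2\rfloor\ge g$. The number of bodies is at least
$$c^l\,r\,(\gamma A)^{2k}(hA)^{k-1}.$$

Complete each body with a *tail*, and weight the resulting pattern, as follows.

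- If $l=3k$, the tail is empty and the weight is 1.
- If $l=3k+1$, the tail is one more anchor and the weight is $1/h$.
- If $l=3k+2$, the body is continued by a $2w$-rise and then a $w$-fall, and the weight is $w^{-2}$. Here $w$ ranges over the numbers $4^j\gamma\le h/8$ with $j\ge0$.

In the last case there are at least $c\log(2H)$ values of $w$. They give disjoint sets of tails, each of total weight at least $cA^2$. All symbols are within $2h\Delta$ of the core, so all these patterns belong to $\mathcal P_g$. In every case their total weight is at least
$$c^l\,F\,\gamma^{3k}/h. \tag{10}$$
Let $\nu$ be the normalized weight.

*Occurrences of bodies.* Put $\psi(t)=\varphi(Z(t))$, so that $|\psi(t+1)-\psi(t)|\le1$. In an occurrence of a $w$-rise or $w$-fall, the two indices differ by a number in $(h-2w,h]$.

Call $t$ a *peak time* if it is the middle index of an occurrence of a peak. Comparison with the two ends of that occurrence gives
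$$\psi(t+j)<\psi(t)-|j|+2\gamma\qquad\text{for }|j|\le h/2.$$
If two peak times are within $h/2$ of each other, adding their two inequalities shows that they are less than $2\gamma$ apart.

Divide the indices into consecutive blocks of length $\lfloor h/2\rfloor\ge h/3$, the last of which may be incomplete. Each block has at most $2\gamma$ peak times. A block with a peak time is complete, because more than $h/2$ indices follow a peak time. All its entries are nonzero, because every coordinate of the middle symbol of a peak in a body is at least $h\Delta$; here and below we count only peak times of peaks that start in the core.

There are thus at most $6\gamma n/h$ choices for the first peak time of a body. Each later peak time lies among the $3h$ indices after the previous one, and has at most $22\gamma$ choices. Each end of a peak then has at most $2\gamma$ choices. The number of occurrences of bodies is therefore at most
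$$(n/h)(22\gamma)^{3k}. \tag{11}$$

*Occurrences of tails.* Fix an occurrence of a body that ends at index $t_0$. We claim that its continuations in $Z$ have total weight at most 8. This is immediate for $l=3k$ and $l=3k+1$. For $l=3k+2$, a given $w$ allows at most $4w\cdot2w$ continuations. It remains to show that at most one value of $w$ allows any.

Suppose that both $w$ and $w'\le w/4$ do, with their rises ending at indices $t$ and $t'$ respectively. By (9),
$$\psi(t)-\psi(t_0)\le h-2w,\qquad\psi(t')-\psi(t_0)>h-4w'\ge h-w.$$
Hence $\theta:=\psi(t')-\psi(t)>w$. Also $t'>t_0+h-w\ge t-w$. Since $|t'-t|\ge\theta$, it follows that $t'\ge t+\theta$.

The $w$-fall from $t$ ends at an index $t''\le t+h$, and $t''>t_0+2h-6w\ge t'$. Therefore
$$\psi(t'')\ge\psi(t')-(t''-t')\ge\psi(t)+\theta-(h-\theta)>\psi(t)-(h-2w).$$
This contradicts the definition of a $w$-fall and proves the claim.

Multiplying (11) by 8 and dividing by (10) gives (8). ∎

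The next result shows that the factor $\Phi_l(H)$ is due to continuity alone.

**Corollary 1.** Under (1), $C^{-l}rA^{l-1}\le f^\circ\le C^lrA^{l-1}$. Hence
$$C^{-l}\,\Phi_l(H)\le f/f^\circ\le C^l\,\Phi_l(H).$$

*Proof.* The lower bound on $f^\circ$ is the counting bound in the preceding proof. For the upper bound, write down in order the lanes of length $\lceil h/2\rceil$ and direction $(1,\dots,1)$ through $q_1,\dots,q_l$, with nothing between them. The resulting word contains $Q$. There are at most $Cr/h$ choices for the first lane and $CA$ for each later one. Project these words onto $\mathcal R$ and concatenate them. Theorems 1 and 3 now give the ratio. ∎

For $g=0$ and $l=3,4,\dots,9$, the price of continuity thus has order
$$h,\quad h,\quad h\log h,\quad h^2,\quad h^2,\quad h^2\log h,\quad h^3.$$
A margin $g$ replaces $h$ by $h/(g+1)$. For fixed $l$, the price stays bounded exactly when $g+1$ is at least a constant fraction of $h$.

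## VI. Long Patterns in Scalar Data

Let $d=1$ and $g=0$. There are at most $s(2h\Delta+1)^{l-1}$ feasible patterns, so the counting bound grows by at most $2\Delta+1/h$ per symbol. Theorems 1 and 3 show that the true rate has order $h^{1/3}\Delta$. We now find its leading constant.

**Theorem 4.** Let $d=1$, $g=0$ and $s\ge8h\Delta$, and put $\rho_0=(4h)^{1/3}\Delta$. For an absolute constant $C$,
$$\Big(1-\frac{6h\Delta}s\Big)^{1/3}\rho_0\le\liminf_{l\to\infty}f^{1/l}\le\limsup_{l\to\infty}f^{1/l}\le\big(1+Ch^{-1/6}\big)\rho_0 .$$

*Proof.* Call a step $(x,y)$ *tight* if $(h-1)\Delta<|y-x|\le h\Delta$. A *corner* is a three-symbol pattern with two tight steps in opposite directions.

*Lower bound.* Suppose a corner occurs in a walk with middle index $t$. Its other indices must be $t\pm h$, and the walk is strictly monotone on $[t-h,t]$ and on $[t,t+h]$, in opposite senses. Distinct middle indices are therefore at least $h$ apart.

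In an occurrence of $k$ concatenated corners, the middle index that follows $t$ lies in $[t+2h+1,t+3h]$, so it is unique. The first middle index thus determines the whole occurrence. Any feasible pattern can be lengthened by repeating its last symbol. For $l\ge3k$, it follows that $f$ is at least the number of feasible concatenations of $k$ corners.

Define a matrix $G$ indexed by $\mathcal R\times\{-1,1\}$. Its entry at $((x,\sigma),(y,\tau))$ counts the pairs $(x',y')\in\mathcal R^2$ with
$$\sigma(x-x'),\ \tau(y-y')\in((h-1)\Delta,h\Delta],\qquad|x'-y'|\le h\Delta.$$
This matrix is symmetric and nonnegative. If $x$ is at least $3h\Delta$ from both ends of $\mathcal R$, its row sum is $2\Delta^2(2h\Delta+1)\ge\rho_0^3$. The largest eigenvalue $\Lambda$ is at least the average row sum, so $\Lambda\ge(1-6h\Delta/s)\rho_0^3$.

For $k\ge2$, the sum of the entries of $G^{k-1}$ counts feasible concatenations of $k$ corners with the first and last symbols omitted. Those symbols can always be supplied, by making the two outer corners palindromes. The sum is at least $\Lambda^{k-1}$, which proves the lower bound.

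*Upper bound.* Theorem 1 covers bounded $h$, so assume that $h$ is large. Choose a power of two $w$ with $h^{5/6}/16<w\le h^{5/6}/8$. Cut each pattern at every step of width at least $w$. We assign to each piece a walk that $w$-serves it. By Lemma 1, the join of these walks $w$-serves the whole pattern.

Once the previous walk is fixed, a piece starts in an interval $V$ of radius $(h+w)\Delta$. Put $U=|V^w|=2(h+2w)\Delta+1$. Let $b_k$ be the maximum, over such intervals, of the number of walks assigned to pieces with $k$ symbols.

For $k\ne3$ we use the template $T_w$. Lemma 2 gives
$$b_k\rho_0^{-k}\le C^kh^{1/6-k/3}\,\Phi_k(w).$$
This is $O(h^{-1/6})$ for $k=1,2,4,5$. For $k\ge6$ it is at most $C^kh^{1/6-k/18}$, since $\Phi_k(w)\le2w^{k/3}$. Hence $\sum_{k\ne3}b_k\rho_0^{-k}=O(h^{-1/6})$.

For $k=3$ we distinguish three cases.

1. *Both steps have the same direction.* Join the three lanes of length $w$ in that direction. Lemma 1 applies to each adjacent pair. By (5), at most $CU\Delta^2/w$ walks arise.
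2. *The directions differ, and some slack is at least $w$.* Use $T_w$. The largest width $v$ exceeds $w/8$, so (7) gives at most $CU\Delta^2/w$ walks.
3. *The directions differ, and the slacks $\delta_1,\delta_2$ are less than $w$.* Move $q_1$ and $q_3$ away from $q_2$ by $\delta_1\Delta$ and $\delta_2\Delta$, which produces a corner. Take the walk of $2h$ moves along this corner in which all moves have size $\Delta$, except possibly the two next to $q_2$. It $w$-serves the piece and depends only on the corner. The corner starts in $V^w$, so at most $2U\Delta^2$ walks arise.

Thus $b_3\le2U\Delta^2(1+C/w)=(1+O(h^{-1/6}))\rho_0^3$.

It follows that $\sum_kb_k\rho^{-k}\le1$ for $\rho=(1+Ch^{-1/6})\rho_0$. By induction on $l$, the patterns of length $l$ that start in a given interval $V$ use at most $\rho^l$ joined walks. Hence at most $s\rho^l$ walks are used in all, each of length at most $(l+1)h$. Projecting and linking them as in Section IV-A gives $f\le2s+2(l+1)hs\rho^l$. ∎

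For example, take $\Delta=1$, $h=100$ and $s=60{,}000$. The counting bound grows by at most $2.01$ per symbol, while the true rate exceeds $7.3$.

## VII. Other Continuity Constraints

The exponent $\lfloor l/3\rfloor$ and the logarithm are not specific to the maximum norm. Call a finite set $M\subset\mathbb Z^d$ a *move set* if it contains the unit vectors, and if $u\in M$ implies $u'\in M$ for every integer vector $u'$ with $|u'_j|\le|u_j|$ for all $j$. The lattice points of a Euclidean or Manhattan ball of radius at least 1 form a move set.

A walk now has its increments in $M$, and $D(x,y)$ is the least positive number of moves that sum to $y-x$. Put $\Delta=\max_{u\in M}\|u\|$.

**Theorem 5.** For every move set $M$, the bounds of Theorems 1–3 and Corollary 1 hold under the same hypotheses, with $C$ depending on $M$. The mechanism of Theorem 2 is no longer claimed to be causal: it looks ahead by at most $L$ samples.

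*Proof.* Let $|\cdot|_M$ be the norm whose unit ball is the convex hull of $M$. For integer vectors $u$,
$$|u|_M\le D(0,u)\le|u|_M+C. \tag{12}$$
The first inequality is the triangle inequality. For the second, write $u$ as a nonnegative combination of moves with coefficient sum $|u|_M$, and round the coefficients down. The remainder is a bounded integer vector, which unit moves can supply.

*Construction.* Let $W$ be the largest power of two with $4|M|(W-1)\le h-1$. Cap all widths, including $w_0$, at $W$. Then $W\ge ch$ and $W/w_0\le8H$, and a step of width $v$ has slack at most $Cv$.

Define the direction of a step $(x,y)$ to be a nonzero move $\sigma$ used most often in a fixed shortest representation of $y-x$. If $x=y$, use any nonzero move. Lanes now have increment $\sigma$, and a fixed unit vector replaces the direction $(1,\dots,1)$.

We verify (4), with $\sigma$ in place of $\Delta\sigma$. It is trivial if $\alpha=0$. If $\alpha>0$, then $v<W$, so the slack is less than $4(W-1)\le h/2$. The move $\sigma$ is then used more than $h/(2|M|)\ge2(W-1)\ge\alpha$ times. Removing $\alpha$ copies proves (4).

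By (12), the shell in Lemma 2 may be taken to be $\{y:\big||y-z|_M-h\big|\le Cv\}$. Comparing volumes of dilates of the unit ball gives $|E_v(z)^v|\le C_1vA$, as in (5). The rest of Lemmas 1 and 2 is unchanged, with $|M|$ in place of $2^d$.

Projection preserves walks, by the definition of a move set. In the last phase, the mechanism travels directly to the true value at the end of the slot. Since $D_0\le ds$, the proofs of the bounds in Theorems 1 and 2 apply.

*Converse.* Let $\varphi$ be the linear functional that equals 1 on some facet of the unit ball, so that $|\varphi|\le1$ on $M$. Choose $u_0$ in the relative interior of that facet. Choose $0<\eta\le1/(8d)$ such that $|u|_M=\varphi(u)$ whenever $\|u-u_0\|\le\eta$. Define a $w$-rise by (9) together with $\|y-x-hu_0\|\le\eta h$.

Let $B\ge8$ be a sufficiently large integer, depending on $M$, and let $B\le w\le2h/B$. The region that defines $w$-rises is a slab of thickness of order $w$ and cross-section of order $h^{d-1}$. A volume comparison shows that it contains at least $cwA$ lattice points. By (12), every $w$-rise has slack at least $w-B$.

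Steps of maximum norm at most $h/(2d)$ have slack at least $g$. This gives the counting bound, and so settles the case $H<B^2$. Otherwise set $\gamma=g+B\le h/B$, use the scales $4^j\gamma\le h/B$, and place consecutive anchors within distance $h/(4d)$.

A peak ends within $2\eta h$ of its anchor, so the connecting steps have maximum norm at most $h/(2d)$. All symbols remain within $2h\Delta$ of the core, and the middle symbols of peaks remain within $h\Delta$ of it. Since $\gamma\le B(g+1)$, the bound (10) holds. The counts of occurrences used only these facts, (9), and $|\psi(t+1)-\psi(t)|\le1$. This proves Theorem 3, and Corollary 1 follows as before. ∎

## VIII. Conclusion

We have determined how far the superstring approach of [1] can be carried when traces must be continuous. On grids that satisfy (1), for $m\ge4(D_0+lh)$, the best model-free guarantee is $\min\{1,pm/F\}$ up to a factor $C^l$. Every three pattern symbols lose a factor $h/(g+1)$ against the counting bound, and two leftover symbols lose a logarithm.

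These results concern worst-case data and the pattern-matching metric of [1]. They do not address an adversary who detects the inserted excursion statistically. We have not determined the leading constant of Theorem 4 for $d\ge2$, or the price of continuity on general graphs such as road networks.
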